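# Nested Cooperative Networks and the Round Complexity of Exposure Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Language GANs were introduced to remove exposure bias, the accumulation of small next-token errors along a generated text. Their guarantees usually assume optimal discriminators or exact generator updates. They leave open whether discriminators that are no more precise than the language model can remove this bias, and how much adversarial training it takes. We answer both questions for discriminators whose logits saturate at $\pm\log(1/\delta)$ and are otherwise within $\lambda$ of optimal, outside a small inverse-polynomial fraction $\delta$ of inputs. For texts of length $l$, the best possible Bhattacharyya error after $R$ rounds is
$$\Theta(\lambda^2)\,\big\lceil l/\Theta(a)^R\big\rceil,\qquad a=\log(1/\delta)/\lambda^2 .$$
For constant $\lambda$, $(1+o(1))\log l/\log\log l$ rounds are therefore necessary and sufficient to make the error independent of the length. The upper bound is reached with polynomial-time decoding. The lower bound allows any way of turning real prefixes into negative examples. The usual GAN loop, which generates negatives from scratch, needs $\Omega(l/\log l)$ rounds, and next-token discrimination fails for any number of rounds.

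## 1 Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) train a generator through a discriminator that separates its samples from real data. In Natural Language Generation (NLG), their main motivation is exposure bias (Bengio et al., 2015; Ranzato et al., 2016). A model trained by teacher forcing makes a small error at every token, and these errors add up. A discriminator sees whole texts, so it might correct the sum directly. In practice, language GANs have often failed to improve on maximum likelihood (Caccia et al., 2020), and Alvarez-Melis et al. (2022) argue that they are unnecessary.

Lamprier et al. (2022) proposed Generative Cooperative Networks (GCN), in which prefix discriminators guide a tree search and the generator is moved toward $p_{t-1}D_t$. They prove convergence for optimal discriminators, and steady progress for discriminators that beat chance on both classes. Both results assume that the generator update is exact. This sets aside the token-level errors that cause exposure bias.

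Two limitations of discriminators stand in the way of a stronger result. First, they are *imprecise*, so their errors add up when they are applied to many short segments. Second, they *saturate*. On a long segment the likelihood ratio is exponentially large or small, and a classifier can be almost perfect while saying little about its value. Recent decoders tolerate imprecision (Rohatgi et al., 2025b; Golowich et al., 2026), but they take as given a score that tracks the full, unsaturated ratio.

We show that interaction overcomes both limitations. If the generator is accurate on blocks of some length, a concatenation of many blocks stays just within the range that a discriminator can resolve. Discriminators trained on such continuations of real prefixes then guide a search, which brings the error of the concatenation back to that of one block. Each round multiplies the block length.

The paper makes three contributions:

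- We give a cooperative algorithm that turns imprecise, saturating discriminators into a generator whose error does not depend on the length. Decoding takes polynomial time, and no generator update is assumed to be exact.
- We prove a matching lower bound for every number of rounds. For constant precision, it determines the number of rounds needed, including the leading constant.
- We separate three training regimes. Teacher-forced negatives cannot remove exposure bias, free-running negatives need almost linearly many rounds, and continuations of real prefixes need fewer than logarithmically many.

## 2 Cooperation with Imperfect Discriminators

Let $p_d$ be the law of a discrete context $x$ and a text $y\in\mathcal V^l$, where $\mathcal V$ is a finite vocabulary and $l\ge2$. A prefix of length $j$ is $u=(x,y_1,\dots,y_j)$. We write $p_d(u)$ for its probability and $p_d(z|u)$ for that of a continuation $z$. A generator $q$ receives a real context and produces a text. Its error is the Bhattacharyya distance
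$$\mathrm{err}(q)=-\log\sum_{x,y}\sqrt{p_d(x,y)\,q(x,y)},$$
which satisfies $1-e^{-\mathrm{err}(q)}\le \mathrm{TV}(p_d,q)\le\sqrt{2\,\mathrm{err}(q)}$.

Fix a precision $\lambda$ and a resolution $\delta$. Put $\Lambda=\log(1/\delta)$, and let $[s]$ denote $s$ clipped to $[-\Lambda,\Lambda]$. We identify a discriminator $D$ with its logit $f=\log\frac{D}{1-D}$. The optimal logit between a real law $P$ and a generated law $Q$ is $\log(P/Q)$.

**Definition 2.1.** A function $f$ with values in $[-\Lambda,\Lambda]$ is *accurate* for $(P,Q)$ if the set where $\big|f-[\log(P/Q)]\big|>\lambda$ has mass at most $\delta$ under $P+Q$.

This relaxes the usual optimal-discriminator assumption. The parameter $\lambda$ is an approximation error, which more data does not reduce, while $\delta$ is statistical (see Section 3.3). The errors may be systematic. Nothing is assumed away from the training distributions.

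**Definition 2.2.** A kernel $G$ that continues prefixes of length $j$ up to length $h$ is *$\eta$-faithful* if some probability kernel $G^\circ$ satisfies
$$e^{-2\lambda}p_d(z|u)\le G^\circ(z|u)\le e^{2\lambda}p_d(z|u),\qquad \mathbb E_{u\sim p_d}\|G(\cdot|u)-G^\circ(\cdot|u)\|_1\le\eta .$$

As in GCN, training starts from a pre-trained model $p_0$. We assume that its next-token kernel is $\delta$-faithful at each position. The model and the discriminators thus have comparable precision, and $\mathrm{err}(p_0)$ can be of order $\lambda^2l$.

Algorithm 1 describes the family of training processes that we study.

> **Algorithm 1: Training with $R$ rounds of discrimination**
>
> 1. **Input:** the model $p_0$ and a set of $n$ independent real examples.
> 2. **For** $t=1,\dots,R$:
>    - Choose a batch of queries $(h,T)$. Here $T$ is any randomized map from prefixes of length $h$ to prefixes of length $h$ with the same context.
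>    - For each query, let $P$ be the law of a real prefix of length $h$, and $Q$ its image under $T$. Receive a discriminator that is accurate for $(P,Q)$.
> 3. **Output** a generator $q$.

The learner makes at most $1/\delta$ queries in total. Its choices may depend on everything received in earlier rounds. We call it *free-running* if every $T$ reads only the context. This is the case for the generic discrete GAN of Lamprier et al. (2022), whatever generator update is used. We call it *$r$-local* if every $T$ changes only the last $r$ tokens. Teacher forcing is the case $r=1$. General maps $T$ also cover negatives built by scheduled sampling, token replacement or infilling.

Throughout, $\bar\lambda\ge1$ is an arbitrary fixed number, and $c,C,C_0$ are positive constants that depend only on $\bar\lambda$. We assume
$$1/l\le\lambda\le\bar\lambda,\qquad e^{-l}\le\delta\le l^{-C_0},$$
with $C_0$ large enough, and we set $a=\Lambda/\lambda^2$. The first theorem concerns the algorithm of Section 3 (proof in Appendix A.1).

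**Theorem 2.3.** *Let $b=\lfloor a/32\rfloor$ and $R\ge0$. For every $p_d$ and all accurate answers, Algorithm 2 uses at most $R$ rounds and $4l$ queries, and returns $q$ with*
$$\mathrm{err}(q)\le6\lambda^2\big\lceil l/b^R\big\rceil .$$
*If $b^R\ge l$, then $q$ is $l^C\delta$-faithful on the whole text. Drawing one negative example or one output takes at most $l^C$ calls to $p_0$ and to the discriminators.*

Once $b^R\ge l$, the probability of an entire text is thus as precise as that of a single token was at the start. The second theorem shows that no learner does substantially better (proof in Appendix A.2).

**Theorem 2.4.** *For every $n$ there is a random data distribution over contexts and binary texts, for which the uniform model $p_0$ is $0$-faithful at each position, with the following property. Against any $R$-round learner, there are accurate answers that force*
$$\mathbb E\,\mathrm{err}(q)\ge c\lambda^2K\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}(p_d,q)\ge1-2\delta-e^{-c\lambda^2K},$$
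*where*

1. *$K=\lceil l/(Ca)^R\rceil$ for an arbitrary learner;*
2. *$K=l-CaR$ for a free-running learner, provided that this is at least $1$;*
3. *$K=\lceil l/r\rceil$ for an $r$-local learner, whatever $R$ is.*

*The learner may use unlimited computation and may evaluate each discriminator on every input.*

Take $\delta$ to be a fixed inverse power of $l$. The two theorems then have the following consequences.

**A fixed number of rounds.** For fixed $R$, the optimal worst-case error is
$$\Theta\Big(\lambda^2+\frac{l\,\lambda^{2R+2}}{\log^Rl}\Big).$$
Without adversarial training, a small error requires precision $\lambda\ll l^{-1/2}$. Up to logarithms, one round relaxes this to $l^{-1/4}$, two rounds to $l^{-1/6}$, and so on.

**A fixed precision.** For fixed $\lambda$, the number of rounds needed to reach error $6\lambda^2$ is
$$(1+o(1))\,\frac{\log l}{\log\log l}.$$
With any smaller constant fraction of this number, the worst-case total variation tends to $1$. Free-running training needs $\Omega(l/\log l)$ rounds. The constant progress per iteration proved for GCN therefore cannot be turned into fast convergence by a better generator update or decoder. The negatives have to change.

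## 3 Nested Cooperation for NLG

We first describe which discriminators are trained, and then how they are used for decoding. The section ends with a condition under which Definition 2.1 can be met from samples.

### 3.1 Learning algorithm

The *level-$t$ blocks* are the consecutive intervals of $b^t$ positions that partition $\{1,\dots,l\}$, the last one being possibly shorter. The algorithm maintains one kernel per block. At level $0$, these are the next-token kernels of $p_0$.

> **Algorithm 2: Nested Cooperative Networks**
>
> 1. **For** $t=1,\dots,R$, as long as $b^{t-1}<l$, and for all level-$t$ blocks in parallel:
>    - Let $j_0<\dots<j_m$, with $m\le b$, be the boundaries of its level-$(t-1)$ sub-blocks. Let $G_1,\dots,G_m$ be their kernels.
>    - For each $i\le m$, obtain a discriminator $f_i$ on prefixes of length $j_i$. Its negatives keep the first $j_0$ real tokens and continue with $G_1,\dots,G_i$.
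>    - Give the block the kernel defined by the sampler of Section 3.2.1.
> 2. **Output** the concatenation of the kernels of the last level.

The choice of $b$ has a simple explanation. Along a real text, each sub-block contributes a term of size $O(\lambda)$ and mean $O(\lambda^2)$ to the log-ratio. About $\Lambda/\lambda^2$ sub-blocks can therefore be joined before the discriminator saturates.

### 3.2 Efficient Sampling

Within a block, the target is the concatenation of the $G_i$ reweighted by $e^{f_m}=D/(1-D)$, the weight used by Che et al. (2017). Rejection sampling from it can cost a power of $1/\delta$. Paid at every level, this would be superpolynomial. The intermediate discriminators reduce the cost of a level to a power of $b$.

#### 3.2.1 Backtracking

We use a Metropolis form of the walk of Sinclair and Jerrum (1989), which Rohatgi et al. (2025b) brought to language models. The input prefix $u$ is the root of a tree. A node of depth $i$ is $u$ followed by $i$ sub-blocks, and the leaves have depth $m$. Put $f(u)=0$, and $f(v)=f_i(v)$ at depth $i\ge1$.

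**Step 1: Proposal.** At a node $v$ of depth $i$, propose with probability $1/4$ a child drawn from $G_{i+1}(\cdot|v)$, and with probability $1/4$ the parent. Otherwise, or if the move does not exist, stay at $v$.

**Step 2: Acceptance.** Move to the proposed node $v'$ with probability $\min(1,e^{f(v')-f(v)})$.

**Step 3: Output.** A trial starts at the root and repeats Steps 1 and 2 exactly $N=\lceil\tau\Lambda\rceil$ times, where $\tau=8e^{4\lambda}b^2$. Run up to $M=\lceil8e^{2\lambda}b\Lambda\rceil$ independent trials, and return the first endpoint that is a leaf. If there is none, return a fixed continuation.

The sampler draws from the $G_i$ but never evaluates their probabilities, so it can be nested.

#### 3.2.2 Rejection

Slightly more rounds allow much faster decoding. Take $b=2$. For a block with two sub-blocks, repeatedly draw both and accept the result $v$ with probability $\min(1,e^{f_2(v)-5\lambda})$. A block with one sub-block keeps its kernel. At level $t$, stop with a fixed output if the number of calls exceeds $L_t/\delta$, where $L_0=1$ and $L_t=e^{6\lambda}(2L_{t-1}+1)$. This variant is analyzed in Appendix A.3.

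**Theorem 3.1.** *After $\lceil\log_2l\rceil$ rounds, this variant returns a generator that is $l^C\delta$-faithful on the whole text and has error at most $6\lambda^2$. For every $\epsilon>0$, decoding takes at most $Cl^{1+9\lambda}/\epsilon$ calls, except with probability $\epsilon+l^C\delta$.*

### 3.3 Training the discriminators

Definition 2.1 can be met with polynomially many samples when the discriminator family has uniform approximation error of order $\lambda$ (proof in Appendix A.4). The estimator adapts the disagreement-based regression of Amortila et al. (2024).

**Proposition 3.2.** *Let $\mathcal F$ be a finite family of functions with values in $[-\Lambda,\Lambda]$. Suppose that some $f^*\in\mathcal F$ is within $\lambda/4$ of $[\log(P/Q)]$ on the support of $P+Q$. Then $C\lambda^{-2}\delta^{-6}\log(2|\mathcal F|/\beta)$ samples from each of $P$ and $Q$ suffice to select an accurate member of $\mathcal F$ with probability at least $1-\beta$.*

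## 4 Related Work

Generating only a suffix of a real text, and lengthening it during training, is an established heuristic (Ranzato et al., 2016; Che et al., 2017; Press et al., 2017). Our results give this idea a guarantee and identify its best schedule, which is geometric with ratio $\Theta(a)$. Rejection sampling with a discriminator was studied by Azadi et al. (2019). Rhodes et al. (2020) address saturation by multiplying intermediate ratio estimates, whose errors then add. In Algorithm 2, each new discriminator also corrects the errors of the earlier ones.

Foster et al. (2024) show that maximum likelihood has no inherent length dependence when the model is well specified. Under misspecification, Rohatgi et al. (2025a) prove that next-token objectives lose a factor linear in the length, which a sequence-level estimator avoids at a high computational cost. These results concern approximation by a given generator family, and do not count adversarial rounds. Alvarez-Melis et al. (2022) give an efficient reduction that uses next-token discriminators. Its negatives are $1$-local, so Theorem 2.4 shows what that restriction costs with imprecise discriminators. Bousquet et al. (2020) do count rounds of a generator–discriminator game, in terms of the Littlestone dimension of the discriminator family. Their goal is to fool that family, and sequence structure plays no role.

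The closest work on decoding is by Rohatgi et al. (2025b) and Golowich et al. (2026). They show that backtracking and particle filtering avoid error amplification when an approximate value function for whole prefixes is given. The walk of Section 3.2.1 and its mixing argument belong to this line of work. What we add is the nested construction, which needs only saturating discriminators, and the proof that its number of rounds is optimal. Their decoders use at least quadratic work at constant verifier error. With its nested discriminators, Theorem 3.1 is subquadratic for $\lambda<1/9$. Golowich et al. (2026) also prove a lower bound of order $\log l/\log\log l$, for a different resource: the number of particles of a myopic filter.

Our lower bound reveals one layer of a hidden structure per round. This strategy is familiar from adaptive submodular optimization (Balkanski and Singer, 2018) and parallel boosting (Karbasi and Larsen, 2024). Here the layers are nested grids of positions. A short edit meets too few hidden positions for the discriminator to have to notice them. A long edit can be detected without them.

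## 5 Conclusion

Imperfect discriminators can remove exposure bias. In our model, each round divides the accumulated error by a factor of order $\log(1/\delta)/\lambda^2$, and no choice of negatives does better. Free-running negatives cannot reach this rate, while continuations of real prefixes do.

The results are theoretical, and they treat discriminator training as a black box. They require an inverse-polynomial rate of gross errors, and the generator is a nested sampler that has not been distilled into one network. Two questions remain open. One is whether a logarithmic number of rounds is compatible with polynomial-time decoding when $e^\lambda$ grows polynomially with $l$. The other is what changes when discriminators see corrupted positives, or several texts at once.

## References

- Alvarez-Melis, D., Garg, V., and Kalai, A. T. Why GANs are overkill for NLP. arXiv:2205.09838, 2022.
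- Amortila, P., Cao, T., and Krishnamurthy, A. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.
- Azadi, S., Olsson, C., Darrell, T., Goodfellow, I., and Odena, A. Discriminator rejection sampling. ICLR, 2019.
- Balkanski, E. and Singer, Y. The adaptive complexity of maximizing a submodular function. STOC, 2018.
- Bengio, S., Vinyals, O., Jaitly, N., and Shazeer, N. Scheduled sampling for sequence prediction with recurrent neural networks. NeurIPS, 2015.
- Bousquet, O., Livni, R., and Moran, S. Synthetic data generators: sequential and private. NeurIPS, 2020.
- Caccia, M., et al. Language GANs falling short. ICLR, 2020.
- Che, T., et al. Maximum-likelihood augmented discrete generative adversarial networks. arXiv:1702.07983, 2017.
- Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
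- Golowich, N., et al. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- Goodfellow, I., et al. Generative adversarial nets. NeurIPS, 2014.
- Karbasi, A. and Larsen, K. G. The impossibility of parallelizing boosting. ALT, 2024.
- Lamprier, S., Scialom, T., Chaffin, A., Claveau, V., Kijak, E., Staiano, J., and Piwowarski, B. Generative cooperative networks for natural language generation. arXiv:2201.12320, 2022.
- Levin, D. A. and Peres, Y. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.
- Press, O., Bar, A., Bogin, B., Berant, J., and Wolf, L. Language generation with recurrent generative adversarial networks without pre-training. arXiv:1706.01399, 2017.
- Ranzato, M., Chopra, S., Auli, M., and Zaremba, W. Sequence level training with recurrent neural networks. ICLR, 2016.
- Rhodes, B., Xu, K., and Gutmann, M. U. Telescoping density-ratio estimation. NeurIPS, 2020.
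- Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. J. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025a.
- Rohatgi, D., et al. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025b.
- Sinclair, A. and Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

## A Appendix

The constants $c,C$ may change from line to line. They never depend on $C_0$, which is chosen last. In particular, we take $C_0$ large enough that $\Lambda\ge64\bar\lambda^2$.

### A.1 Proof for Theorem 2.3

The assumptions on $\lambda$ and $\delta$ give
$$2\le b\le l^3,\qquad b\lambda^2\le\Lambda/32,\qquad\Lambda\le64\bar\lambda^2b. \tag{1}$$

**Lemma A.1.** *Let $G$ be $\eta$-faithful, let $(u,z)$ be a real prefix and its real continuation, and put $X=\log\big(p_d(z|u)/G^\circ(z|u)\big)$. Then $|X|\le2\lambda$ and $0\le\mathbb E[X|u]\le2\lambda^2$. Moreover, for $s>0$,*
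$$\Pr\big[\,|G(z|u)/G^\circ(z|u)-1|>s\,\big]\le e^{2\lambda}\eta/s .$$

*Proof.* The bound on $|X|$ holds by definition. The laws $G^\circ(\cdot|u)$ and $p_d(\cdot|u)$ have the same support, so $\mathbb E[e^{-X}|u]=1$. Jensen's inequality gives $\mathbb E[X|u]\ge0$. Hoeffding's lemma gives $1\le\exp(-\mathbb E[X|u]+(4\lambda)^2/8)$, which is the upper bound. Finally, $p_d\le e^{2\lambda}G^\circ$ implies $\mathbb E|G/G^\circ-1|\le e^{2\lambda}\eta$, and Markov's inequality applies. ∎

Now fix a block whose sub-block kernels $G_1,\dots,G_m$ are $\eta$-faithful, and a root $u$ with $p_d(u)>0$. For a node $v=uz_1\cdots z_i$ with parent $v^-$, put
$$Q_i(v|u)=\prod_{s\le i}G_s(z_s|uz_1\cdots z_{s-1}),\qquad w(v)=Q_i(v|u)\,e^{f(v)},\qquad w(u)=1 .$$
The real-to-generated ratio in the query that produced $f_i$ is $p_d(v|u)/Q_i(v|u)$.

Call the root *good*. Call another node $v$ good if $v^-$ is good, $p_d(v|u)>0$, and
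$$\Big|\frac{G_i(z_i|v^-)}{G_i^\circ(z_i|v^-)}-1\Big|\le\frac1{2b},\qquad e^{-\lambda}p_d(v|u)\le w(v)\le e^{\lambda}p_d(v|u). \tag{2}$$
All other nodes are *bad*. Let $\theta(u)$ be the probability that the real continuation of $u$ ends in a bad leaf.

**Lemma A.2.** $\ \mathbb E_{u\sim p_d}\,\theta(u)\le2e^{2\lambda}b^2\eta+(b+2)\delta$.

*Proof.* Follow a real text. By Lemma A.1, the first condition of (2) holds at every depth, except with probability $2e^{2\lambda}b^2\eta$. In that case $|\log(G_i/G_i^\circ)|\le1/b$ for each $i$.

Let $X_i$ be the variable of Lemma A.1 for sub-block $i$. Given the past, it lies in an interval of length $4\lambda$. By the maximal Azuma–Hoeffding inequality and (1), all centered partial sums of the $X_i$ are at most $\Lambda/2$ in absolute value, except with probability
$$2\exp\Big(-\frac{(\Lambda/2)^2}{8b\lambda^2}\Big)\le2\delta .$$
Outside these two exceptional events, at every depth,
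$$\Big|\log\frac{p_d(v|u)}{Q_i(v|u)}\Big|\le\frac\Lambda2+2b\lambda^2+1\le\Lambda .$$
The ratio is then not clipped. So the second condition of (2) holds unless the real prefix lies in the exceptional set of some $f_i$, which has probability at most $b\delta$. ∎

The *restricted sampler* is the sampler of Section 3.2.1, modified to reject every move to a bad node. It is used only in the analysis.

Define $w^\circ=w$ on good leaves and $w^\circ=p_d(\cdot|u)$ on bad leaves. Let $G^\circ(\cdot|u)$ be $w^\circ$ normalized. Since $w^\circ$ is within a factor $e^\lambda$ of $p_d(\cdot|u)$, the kernel $G^\circ$ is within a factor $e^{2\lambda}$ of it.

**Lemma A.3.** *The output law of the restricted sampler is within $C(\theta(u)+b^{3/2}\delta)$ of $G^\circ(\cdot|u)$ in $\ell_1$.*

*Proof.* The claim is trivial if $\theta(u)>1/2$, so assume $\theta(u)\le1/2$.

The restricted walk is reversible for $w$ on the tree of good nodes. Indeed, the flow in either direction between $v^-$ and $v$ is
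$$\kappa(v)=\tfrac14\min\big(w(v^-)G_i(z_i|v^-),\,w(v)\big)\ge\tfrac18e^{-3\lambda}p_d(v|u),$$
where the inequality follows from (2). For $v\ne u$, the good subtree rooted at $v$ has $w$-mass at most $be^\lambda p_d(v|u)$.

Let $g$ be any function on good nodes. Applying Cauchy–Schwarz along the path from $u$ to each node gives
$$\sum_vw(v)\big(g(v)-g(u)\big)^2\le b\sum_{v\ne u}be^\lambda p_d(v|u)\big(g(v)-g(v^-)\big)^2\le\tau\sum_{v\ne u}\kappa(v)\big(g(v)-g(v^-)\big)^2 .$$
The spectral gap is therefore at least $1/\tau$.

We use the following standard bound (Levin and Peres, 2017, Chapters 12–13). Suppose that a finite reversible chain has holding probabilities at least $1/2$, stationary law $\pi$, and gap at least $1/\tau$. Then its law after $N$ steps from $u$ is within $\pi(u)^{-1/2}e^{-N/\tau}$ of $\pi$ in $\ell_1$.

Here the good nodes have total $w$-mass at most $2be^\lambda$, so this distance is at most $\sqrt{2be^\lambda}\,\delta$. The good leaves have $w$-mass at least $e^{-\lambda}/2$, hence $\pi$-mass at least $e^{-2\lambda}/(4b)$. For large $C_0$, a trial thus succeeds with probability at least $e^{-2\lambda}/(8b)$, and all $M$ trials fail with probability at most $\delta$.

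The endpoint of a successful trial is within $Cb^{3/2}\delta$ of $\pi$ conditioned on leaves. That law equals $G^\circ(\cdot|u)$ conditioned on good leaves, which is within $2e^\lambda\theta(u)$ of $G^\circ(\cdot|u)$. ∎

**Lemma A.4.** *The kernel of the block is $Cb^5\Lambda^2(\eta+\delta)$-faithful.*

*Proof.* Couple the actual and restricted samplers until a bad child is proposed. The restricted walk starts from the unit mass at $u$, which is dominated by the invariant measure $w$. Its law at every step is therefore dominated by $w$. The probability of proposing a bad child at a given step is at most
$$\sum_{v}w(v)\,G_{i+1}(\text{bad}|v)\le e^\lambda\sum_{v}p_d(v|u)\Big(e^{2\lambda}p_d(\text{bad}|v)+\|G_{i+1}(\cdot|v)-G_{i+1}^\circ(\cdot|v)\|_1\Big).$$
The sums run over good nodes $v$ of depth $i<m$, and "bad" denotes the set of bad children of $v$.

Decomposing a real path at its first bad node shows that $\sum_vp_d(v|u)\,p_d(\text{bad}|v)=\theta(u)$. The average of the bound over real $u$ is thus at most $e^{3\lambda}\mathbb E\theta(u)+e^\lambda b\eta$. There are at most $MN\le Cb^3\Lambda^2$ steps. A union bound, together with Lemmas A.2 and A.3, proves the claim. ∎

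We can now prove the theorem. Suppose that all level-$t$ kernels are $\eta_t$-faithful, with $\eta_0=\delta$. By Lemma A.4 and (1), we may take $\eta_t+\delta\le b^C(\eta_{t-1}+\delta)$. Every level that is built satisfies $b^t\le bl\le l^4$, so $\eta_t\le l^C\delta$.

A step of the walk uses at most one sub-block sample and two discriminator evaluations. Each level therefore multiplies the worst-case number of calls by at most $3MN\le b^C$, which gives the bound $l^C$. Round $t$ makes $\lceil l/b^{t-1}\rceil\le2l/b^{t-1}$ queries, for a total of at most $4l$.

It remains to bound the error. The generator $q$ concatenates $K=\lceil l/b^R\rceil$ kernels, each $l^C\delta$-faithful. Let $E$ be the event that $|G/G^\circ-1|\le1/(2l^2)$ in every block of a real text. By Lemma A.1, $\epsilon:=\Pr(E^c)\le1/l^2$ for large $C_0$. In particular, $\epsilon\le\min(1/4,\lambda,\lambda^2)$.

Let $Y$ be the sum over the blocks of the variables $X$ of Lemma A.1. Then $|Y|\le2\lambda K$ and $\mathbb EY\le2\lambda^2K$, so
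$$\mathbb E[Y|E]\le\frac{2\lambda^2K+2\lambda K\epsilon}{1-\epsilon}\le6\lambda^2K .$$
On $E$ we have $\log(p_d/q)\le Y+K/l^2\le Y+\lambda^2K$. By Jensen's inequality,
$$\mathrm{err}(q)=-\log\mathbb E_{p_d}\sqrt{q/p_d}\le-\log(1-\epsilon)+\tfrac12\mathbb E\big[\log(p_d/q)\,\big|\,E\big]\le2\lambda^2+\tfrac72\lambda^2K\le6\lambda^2K .\qquad∎$$

### A.2 Proof for Theorem 2.4

**The data.** Let $\mathcal V=\{\pm1\}$, and let the context be uniform on a set of size at least $ne^l/\delta$. Attach an independent uniform sign $\xi(u)$ to every prefix $u$ of length less than $l$. If $u$ has length $j-1$, we say that this sign is *at position $j$*. Put
$$\sigma=\frac{\lambda}{8\bar\lambda},\qquad p_d(z|u)=\frac{1+\sigma z\,\xi(u)}2,\qquad k=1+\Big\lceil\frac{48\Lambda}{\sigma^2}\Big\rceil\le Ca .$$
Since $|\log(1\pm\sigma)|\le2\sigma\le\lambda/4$, the uniform model is $0$-faithful at each position.

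Call a context *seen* if it occurs in the training set. In the three cases of the theorem, define the set of positions that are hidden after round $t$ as
$$H_t=\{j\le l:j\equiv1\bmod k^t\},\qquad H_t=\{j\le l:j>tk\},\qquad H_t=\{j\le l:j\equiv1\bmod r\},$$
respectively. Let $\mathcal I_t$ consist of the learner's randomness, the training set, all signs under seen contexts, and all signs at positions outside $H_t$. Given $\mathcal I_t$, the other signs are independent and uniform.

We construct answers for round $t$ that are determined by $\mathcal I_t$. By induction, the queries of round $t$ are then determined by $\mathcal I_{t-1}$, and $q$ is determined by $\mathcal I_R$.

**The answers.** Consider a query $(h,T)$ in round $t$. On seen contexts, answer exactly with $[\log(P/Q)]$. This uses no other context, because $T$ preserves contexts. In case 2, also answer exactly whenever $h\le tk$.

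In the remaining situations, restrict $P$ and $Q$ to unseen contexts. We split $Q=Q^{\rm near}+Q^{\rm far}$ and choose a set $J\subseteq H_{t-1}\setminus H_t$ as follows.

- *Case 1.* Let $j_0=\max(0,h-k^t)$. Let $Q^{\rm near}$ be the part of $Q$ in which the negative agrees with its real source on the first $j_0$ tokens. If $j_0=0$, then $Q^{\rm far}=0$, and we take $J=\emptyset$. Otherwise take $J=(H_{t-1}\setminus H_t)\cap(j_0,h]$, which has $k-1$ elements.
- *Case 2, with $h>tk$.* Take $Q^{\rm near}=0$ and $J=((t-1)k,tk]$.
- *Case 3.* Take $j_0=\max(0,h-r)$, $Q^{\rm near}=Q$ and $J=\emptyset$.

In cases 1 and 3,
$$\frac{Q^{\rm near}(v)}{P(v)}=\sum_{y:\ y_{\le j_0}=v_{\le j_0}}T(v|y)\prod_{j=j_0+1}^h\frac{p_d(y_j|y_{<j})}{p_d(v_j|v_{<j})}. \tag{3}$$
The interval $(j_0,h]$ contains at most one position of $H_t$. Let $\hat s(v)$ be the right side of (3) with the factor at that position removed. It is determined by $\mathcal I_t$, and it is within a factor $e^{\lambda/2}$ of (3). In case 2, put $\hat s=0$.

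Define
$$S=\Big\{v:\sum_{j\in J}v_j\,\xi(v_{<j})\ge\frac{\sigma|J|}2\Big\},\qquad f(v)=\begin{cases}[-\log\hat s(v)]&\text{if }v\in S,\\-\Lambda&\text{otherwise.}\end{cases}$$
The answer $f$ is determined by $\mathcal I_t$.

**Lemma A.5.** $\ P(S^c)\le\delta^6$ *and* $\mathbb E[Q^{\rm far}(S)\,|\,\mathcal I_{t-1}]\le\delta^6$.

*Proof.* If $J=\emptyset$, both quantities vanish. Otherwise $|J|\ge k-1$, so $e^{-\sigma^2|J|/8}\le\delta^6$.

Along a real text, the terms $v_j\xi(v_{<j})$ are independent signs with mean $\sigma$. Hoeffding's inequality gives the first bound.

For the second, fix $v$ and condition on $\mathcal I_{t-1}$, which fixes $T$. The signs $\xi(v_{<j})$, $j\in J$, are independent and uniform. Hence $v\in S$ with probability at most $e^{-\sigma^2|J|/8}$.

The weight $Q^{\rm far}(v)$ does not depend on these signs. In case 2, it depends on the data only through the law of the context. In case 1, it is a sum of terms $P(y)T(v|y)$ over sources with $y_{\le j_0}\ne v_{\le j_0}$, and for $j>j_0$ the prefix $v_{<j}$ is not a prefix of any such $y$. Summing over $v$ gives the bound. ∎

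**Lemma A.6.** *With probability at least $1-\delta$, all the answers are accurate.*

*Proof.* Off $S$, the answer is exact unless $Q(v)<P(v)/\delta$. Such points have $(P+Q)$-mass at most $2P(S^c)/\delta$.

On $S$, suppose first that $Q^{\rm far}(v)\le\sigma\max\big(Q^{\rm near}(v),\delta P(v)\big)$. Then $\max(Q/P,\delta)$ and $\max(Q^{\rm near}/P,\delta)$ differ at $v$ by a factor of at most $1+\sigma$. Since clipping is $1$-Lipschitz,
$$\big|f(v)-[\log(P(v)/Q(v))]\big|\le\lambda/2+\sigma\le\lambda .$$
At every other point of $S$, we have $P(v)+Q(v)\le3Q^{\rm far}(v)/(\sigma\delta)$.

By Lemma A.5, the exceptional set has expected mass at most $5\delta^5/\sigma$, given $\mathcal I_{t-1}$. By Markov's inequality, the answer is inaccurate with conditional probability at most $5\delta^4/\sigma$. There are at most $1/\delta$ queries, and $5\delta^3/\sigma\le\delta$ for large $C_0$. ∎

**The error.** Let $K'=|H_R|$. In each case $K'\ge K\ge1$. Let $\bar p$ be $p_d$ with uniform tokens at the positions of $H_R$. Both $\bar p$ and $q$ are determined by $\mathcal I_R$. For an unseen context,
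$$\mathbb E\big[\sqrt{p_d(y|x)}\,\big|\,\mathcal I_R\big]=\sqrt{\bar p(y|x)}\,\Big(\frac{\sqrt{1+\sigma}+\sqrt{1-\sigma}}2\Big)^{K'}\le\sqrt{\bar p(y|x)}\;e^{-\sigma^2K'/8}.$$
By Cauchy–Schwarz, $\sum_y\sqrt{\bar p(y|x)q(y|x)}\le1$. Seen contexts have mass at most $\delta e^{-l}$. Hence, under the answers constructed above,
$$\mathbb E\,e^{-\mathrm{err}(q)}\le\delta e^{-l}+e^{-\sigma^2K'/8}\le(1+\delta)\,e^{-\sigma^2K'/8}. \tag{4}$$

Finally, switch to exact answers as soon as a constructed answer would be inaccurate. All answers are now accurate. By Lemma A.6, the run is unchanged on an event $A$ of probability at least $1-\delta$. The error is nonnegative, so Jensen's inequality on $A$ and (4) give
$$\mathbb E\,\mathrm{err}(q)\ge(1-\delta)\Big(\frac{\sigma^2K'}8-\log\frac{1+\delta}{1-\delta}\Big)\ge\frac{\sigma^2K'}{16}$$
for large $C_0$. Likewise, $\mathbb E\,\mathrm{TV}(p_d,q)\ge1-\mathbb E\,e^{-\mathrm{err}(q)}\ge1-2\delta-e^{-\sigma^2K'/8}$. ∎

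### A.3 Proof for Theorem 3.1

The *cost* of a run is its number of calls to $p_0$ and to the discriminators. We show by induction that each level-$t$ sampler has, for every real input $u$, an *ideal* law for the pair (output, cost) such that:

- the ideal output law $G^\circ(\cdot|u)$ is within a factor $e^{2\lambda}$ of $p_d(\cdot|u)$;
- the ideal mean cost is at most $L_t$;
- the actual and ideal laws of the pair are within $\eta_t$ in $\ell_1$, on average over $u\sim p_d$.

This holds at level $0$ with $\eta_0=\delta$. A block with one sub-block inherits it.

**Proposals.** For a block with two sub-blocks, an ideal proposal runs the two ideal samplers in turn. Let $P,Q,Q^\circ$ be the joint laws of a real $u$ with its real continuation, its actual proposal and its ideal proposal. Then $Q^\circ$ is within a factor $e^{4\lambda}$ of $P$. The input of the second ideal sampler has law at most $e^{2\lambda}p_d$. So the actual and ideal proposals, together with their costs, are within $(1+e^{2\lambda})\eta_{t-1}$ in $\ell_1$.

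**Acceptance.** Let $\alpha=\min(1,e^{f_2-5\lambda})$ be the actual acceptance probability. On the support of $Q^\circ$, define the ideal one, $\alpha^\circ$, as the point nearest to $\alpha$ in
$$I=\big[e^{-6\lambda}P/Q^\circ,\ e^{-4\lambda}P/Q^\circ\big]\subseteq[0,1].$$
An ideal trial succeeds with probability at least $e^{-6\lambda}$, for every $u$. Its accepted output has a law within a factor $e^{2\lambda}$ of $p_d(\cdot|u)$. The ideal run repeats trials until one succeeds. By Wald's identity, its mean cost is at most $e^{6\lambda}(2L_{t-1}+1)=L_t$.

Consider a point where $Q/Q^\circ\in[1/2,2]$, outside the exceptional set of $f_2$. There $|\log(P/Q)|\le4\lambda+\log2\le\Lambda$, so $\alpha'=e^{f_2-5\lambda}Q/Q^\circ$ belongs to $I$. In particular $e^{f_2-5\lambda}\le2$, and
$$Q^\circ|\alpha-\alpha^\circ|\le Q^\circ|\alpha-\alpha'|\le2|Q-Q^\circ| .$$
All other points together have $Q^\circ$-mass at most $2\|Q-Q^\circ\|_1+e^{4\lambda}\delta$.

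**Coupling.** An actual and an ideal trial can therefore be coupled with failure probability at most $C(\eta_{t-1}+\delta)$, on average over $u$. The ideal run has at most $e^{6\lambda}$ trials in expectation. By Markov's inequality, its cost exceeds $L_t/\delta$ with probability at most $\delta$. Coupling the trials one at a time gives $\eta_t\le C(\eta_{t-1}+\delta)$, which completes the induction.

For $R=\lceil\log_2l\rceil$ we obtain $\eta_R\le l^C\delta$. The error bound follows from the end of Appendix A.1, with $K=1$. Since $L_t+1\le2e^{6\lambda}(L_{t-1}+1)$ and $6/\log2<9$, we have $L_R\le Cl^{1+9\lambda}$. Markov's inequality for the ideal cost gives the bound on decoding. ∎

### A.4 Proof for Proposition 3.2

Put $\mu=\lambda/4$ and $\zeta=(1-e^{-\mu})\delta^2/8$. For $f,g\in\mathcal F$, let $S_{f,g}=\{f-g>3\mu\}$ and
$$U(f,g)=\mathbb E_Q\big[e^{f-\mu}\mathbf 1_{S_{f,g}}\big]-P(S_{f,g}),\qquad V(f,g)=\mathbb E_P\big[e^{-f-\mu}\mathbf 1_{S_{g,f}}\big]-Q(S_{g,f}).$$
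Select $\hat f$ to minimize the empirical value of $\max_g\max\big(U(f,g),V(f,g)\big)$. All integrands lie in $[0,1/\delta]$. By Hoeffding's inequality and a union bound, the stated number of samples estimates every $U$ and $V$ within $\zeta$, with probability at least $1-\beta$.

On $S_{f^*,g}$ we have $[\log(P/Q)]\ge f^*-\mu>-\Lambda$, and therefore $P\ge e^{f^*-\mu}Q$. Hence $U(f^*,g)\le0$. Exchanging $P$ with $Q$ and negating all functions gives $V(f^*,g)\le0$. It follows that $U(\hat f,f^*)$ and $V(\hat f,f^*)$ are at most $2\zeta$.

On $S=S_{\hat f,f^*}$ we have $[\log(P/Q)]<\hat f-2\mu<\Lambda$, and therefore $P\le e^{\hat f-2\mu}Q$. Let $Z=\mathbb E_Q[e^{\hat f-\mu}\mathbf 1_S]$. Then $P(S)\le e^{-\mu}Z$, so $(1-e^{-\mu})Z\le2\zeta$ and $Z\le\delta^2/4$. Also $\hat f-\mu>-\Lambda$ on $S$, so $Q(S)\le Z/\delta$. Thus $(P+Q)(S)\le\delta/2$.

By symmetry, the same bound holds for $S_{f^*,\hat f}$. Outside these two sets, $\hat f$ is within $3\mu$ of $f^*$, and hence within $\lambda$ of $[\log(P/Q)]$. ∎
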